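# The price of continuity in completely positive factorization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Factorization methods for copositive programs work with a nonnegative factor in place of a completely positive matrix $X$. If $X=VV^\top$ with a positive $n\times r$ matrix $V$ of rank $r$, then $r$ columns can follow all small perturbations of $X$ that preserve the rank. We ask how many columns a nonnegative factor needs in order to be a continuous function on the set of all such $X$. The answer has order $rn$ for all $2\le r\le n$. More precisely, $(r-1)n+r$ columns suffice, and for $r\ge5$ this is asymptotically optimal as $n/r\to\infty$. For $r=2$ the answer is exactly $n$. For large $n$, the matrices with a positive nonsingular square factor require at least $n^2/30$ columns, although each has cp-rank $n$. The lower bounds persist for sufficiently accurate approximate factors.

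**Key words:** Completely positive matrices, cp-rank, continuous selection, perfect codes

## 1 Continuous factors

A symmetric matrix $X$ of order $n$ is completely positive if $X=WW^\top$ for some $W\in\mathbb R_+^{n\times k}$. The least such $k$ is its cp-rank [2]. Bomze, Jarre and Rendl [3] optimize over these matrices by moving the factor instead of $X$. Their Corollary 2.1 justifies this locally: a positive factor of full row rank can follow every small change of $X$. In their Section 2.6 they note that no global statement follows, since the cp-rank of the target may exceed the number of columns.

We ask what happens when this difficulty is absent. Put

$$\mathcal U_{n,r}=\{VV^\top: V\in\mathbb R^{n\times r},\ V>O,\ \operatorname{rank}V=r\}.$$

Every member has cp-rank $r$, and near every member an $r$-column factor can be chosen continuously. Let $\kappa(n,r)$ be the least $k$ for which there is a **continuous factor** on the whole set, that is, a continuous map

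$$W:\mathcal U_{n,r}\to\mathbb R_+^{n\times k}\quad\text{with}\quad W(X)W(X)^\top=X .$$

Strict positivity of $V$ is needed for a finite answer. Consider

$$V_\delta=\begin{pmatrix}\delta&0\\0&1\\1&1\end{pmatrix},\qquad V'_\delta=\frac1{\sqrt2}\begin{pmatrix}\delta&0\\1&1\\0&2\end{pmatrix}.$$

For $\delta>0$, the zero entry of $V_\delta V_\delta^\top$ forces every column of a nonnegative factor to be a multiple of a column of $V_\delta$. The same holds for $V'_\delta$. At $\delta=0$ the two products agree, but no two of the four columns are parallel. So no factor is continuous along both curves.

The known bounds on the number of columns concern a single matrix. In rank $r\ge2$ the cp-rank is at most $\binom{r+1}2-1$, whatever the order [1]. The maximal cp-rank in order $n$ is asymptotic to $n^2/2$ [4], and Lavi [9] recently showed that it is at least $n(n-3)/2-1$ for $n\ge5$. On $\mathcal U_{n,r}$, however, the cp-rank yields only $\kappa(n,r)\ge r$. Topological arguments that ignore the sign constraints cannot yield more than $n$, because $X^{1/2}$ is continuous.

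Uniqueness of completely positive factorizations is studied in [8, 12], and the topology of the set of nonnegative factorizations of one matrix in [10, 13]. Continuous families of approximately representing measures, with no restriction on their support size, are considered in [11]. The general idea of measuring a computational problem by the obstructions to solving it continuously is familiar from Smale [14].

The main purpose of this paper is to show that continuity costs about $(r-1)n$ columns:

$$\frac{\kappa(n,r)}{(r-1)n}\to1\quad\text{as } n/r\to\infty,\ \text{uniformly in } r\ge5 .$$

We also show that $\kappa(n,r)$ has order $rn$ throughout the range $2\le r\le n$. The precise statements are in Theorem 4.1.

### 1.1 Outline and notation

Section 2 proves the upper bound by carrying out Carathéodory's reduction continuously, and settles rank two. Section 3 constructs matrices with many competing factorizations, which can be switched off independently by small perturbations. Section 4 collects the resulting bounds and treats paths and descent methods.

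**Notation:** We write $e$ for the all-ones vector and $J=ee^\top$. Matrix inequalities are entrywise, $\|\cdot\|$ is the Euclidean or Frobenius norm, and $Y^\dagger$ is the pseudoinverse of $Y$. The positive and negative parts of a vector $y$ are $y_+$ and $y_-$. A *family* is a continuous map $\lambda\mapsto X_\lambda$ from a metric space $\Lambda$ to the symmetric matrices.

### 1.2 Hard families

A family of order $n$ over a compact space $\Lambda$ is **$k$-hard** if there is $\varepsilon>0$ such that every continuous $W:\Lambda\to\mathbb R_+^{n\times k}$ satisfies

$$\max_\lambda\|W(\lambda)W(\lambda)^\top-X_\lambda\|\ge\varepsilon. \tag{1}$$

It is then also hard for all smaller $k$. Let $\kappa^*(n,r)$ be the least $k$ for which $\mathcal U_{n,r}$ contains no $k$-hard family. Clearly $\kappa^*\le\kappa$, and all our lower bounds are for $\kappa^*$.

Hardness can be read off from the set of exact factorizations

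$$\mathcal F_k=\{(\lambda,W)\in\Lambda\times\mathbb R_+^{n\times k}:WW^\top=X_\lambda\}.$$

The residual in (1) has compact sublevel sets, so it is bounded away from zero outside any open neighbourhood of $\mathcal F_k$. Hence *a family is $k$-hard if some open neighbourhood of $\mathcal F_k$ contains the graph of no continuous map on $\Lambda$.*

The next lemma allows us to use factors with zero entries.

**Lemma 1.1** *Let $(X_\lambda)$ be a $k$-hard family of order at most $n$. Suppose that $X_\lambda=V_\lambda V_\lambda^\top$, where $V_\lambda\ge O$ has $\rho$ columns and need not be continuous. Suppose also that the rows of $V_\lambda$ indexed by a fixed set $R$ always have rank $\rho$. If $0\le r-\rho\le n-|R|$, then $\mathcal U_{n,r}$ contains a $k$-hard family over the same space.*

**Proof.** Add zero rows and columns to reach order $n$. This preserves (1). Let $E$ consist of $r-\rho$ distinct unit vectors with indices outside $R$. For $\delta>0$ the matrix $(I+\delta J)[V_\lambda,\delta E]$ is positive and has rank $r$. Thus the family

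$$(I+\delta J)(X_\lambda+\delta^2EE^\top)(I+\delta J)$$

lies in $\mathcal U_{n,r}$. For small $\delta$ it is uniformly within $\varepsilon/2$ of $X_\lambda$. □

## 2 A column reduction method

In Sections 2.1 and 2.2, $\Lambda$ is a smooth manifold of dimension $p$, and all families lie in $\mathcal U_{n,r}$. A *tolerance* is a positive continuous function on $\Lambda$. By a partition of unity, a requirement that is met locally by all sufficiently small positive constants is met globally by some tolerance.

### 2.1 Local factors and gluing

The positive semidefinite matrices of order $n$ and rank $r$ form a smooth manifold $\mathcal R$ of dimension $nr-\binom r2$.

**Lemma 2.1** *The set $\mathcal U_{n,r}$ is open in $\mathcal R$, and each of its points has a neighbourhood with a continuous positive $r$-column factor. Every family over $\Lambda$ has a continuous factor with $(p+1)r$ columns.*

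**Proof.** Let $X_0=V_0V_0^\top$ with $V_0>O$ of full column rank $r$, and put $L=V_0^\dagger$. For $X\in\mathcal R$ near $X_0$ define

$$V(X)=XL^\top(LXL^\top)^{-1/2}.$$

Write $X=YY^\top$ with $Y\in\mathbb R^{n\times r}$. Then $LY$ is invertible, and it follows that $V(X)V(X)^\top=X$. Since $V(X_0)=V_0$, this factor is positive near $X_0$.

Every open cover of a $p$-manifold has an open refinement that splits into $p+1$ collections of pairwise disjoint sets. Hence $\Lambda$ is covered by $p+1$ open sets carrying continuous $r$-column factors $V_0,\dots,V_p$. With a subordinate partition of unity, $[\sqrt{\phi_0}V_0,\dots,\sqrt{\phi_p}V_p]$ is a continuous factor. □

### 2.2 Removing one column

We use a standard consequence of transversality [6]. A section of a vector bundle over $\Lambda$ can be approximated, within any tolerance, by a section that avoids finitely many given submanifolds of codimension greater than $p$. A continuous bundle may first be given a smooth structure for this purpose.

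**Lemma 2.2** *Let $k\ge p+\binom{r+1}2$. If every family over $\Lambda$ has a continuous factor with $k+1$ columns, then every such family has one with $k$ columns.*

**Proof.** We suppress $\lambda$. Given a family $X$, choose a tolerance $\delta$ such that, with $T=I+\delta J$, the family $X'=T^{-1}XT^{-1}$ lies in $\mathcal U_{n,r}$. Let $\Pi$ be the orthogonal projector onto the range of $X'$. The symmetric matrices $H$ with $H=\Pi H\Pi$ form a vector bundle $\mathcal E$ of rank $N=\binom{r+1}2$.

*Step 1: an approximate factor suffices.* For $H\in\mathcal E$ near $X'$ put

$$G=X'^{1/2}(H^\dagger)^{1/2}+I-\Pi .$$

Then $GHG^\top=X'$. Also $G$ is continuous and equals $I$ at $H=X'$. Since $T>O$, there is a tolerance $\varepsilon$ such that $G$ is defined and $TG\ge O$ whenever $\|H-X'\|<\varepsilon$. It therefore suffices to find a continuous $W\ge O$, with $k$ columns in the range of $X'$, such that $\|WW^\top-X'\|<\varepsilon$. With $H=WW^\top$, the matrix $TGW$ is then an exact nonnegative factor of $X$.

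*Step 2: making one weight vanish.* Take a continuous factor of $X'$ with $k+1$ columns, and add a small positive multiple of $X'e$ to each column. This gives continuous positive unit vectors $u_0,\dots,u_k$ in the range of $X'$ and continuous weights $m_j>0$ with

$$\|A(m)-X'\|<\varepsilon/3,\qquad\text{where } A(t)=\sum_{j=0}^k t_ju_ju_j^\top .$$

The nonsurjective linear maps $\mathbb R^{k+1}\to\mathbb R^N$ form a finite union of submanifolds of codimension at least $k+2-N>p$. So, for any tolerance $\eta$, there is an everywhere surjective bundle map $\Lambda\times\mathbb R^{k+1}\to\mathcal E$ within $\eta$ of $A$. Its kernel is a bundle of rank $k+1-N>p$ and thus has a nowhere vanishing section. We obtain a continuous unit vector $t$ with $\|A(t)\|<\eta$.

Choose $\eta\le1/(2\sqrt n)$. Then $|\sum_jt_j|=|\operatorname{trace}A(t)|\le1/2$, while $\sum_j|t_j|\ge1$. Hence $\max_jt_j\ge1/(4k+4)$, and the continuous function $\sigma=1/\max_j(t_j/m_j)$ satisfies

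$$0<\sigma\le(4k+4)\max_jm_j .$$

The vector $m'=m-\sigma t$ is nonnegative and has a zero entry at every point of $\Lambda$. The bound on $\sigma$ does not involve $\eta$, so we can arrange $\|A(m')-A(m)\|<\varepsilon/3$.

*Step 3: reusing the empty columns.* Put $\beta=\varepsilon/(3k+3)$ and $m''_j=\max\{m'_j-\beta,0\}$. Then $\|A(m'')-X'\|<\varepsilon$. The open sets $\{m'_j<\beta\}$, $0\le j\le k$, cover $\Lambda$. A subordinate partition of unity satisfies $\phi_jm''_j=0$ for all $j$. Define

$$w_j=\sqrt{m''_j}\,u_j+\sqrt{\phi_jm''_0}\,u_0,\qquad j=1,\dots,k .$$

At most one of the two terms is nonzero, and $\sum_{j\ge1}\phi_jm''_0=m''_0$. Therefore $\sum_jw_jw_j^\top=A(m'')$. □

**Theorem 2.1** *Every family in $\mathcal U_{n,r}$ over a $p$-manifold has a continuous factor with $\min\{(p+1)r,\ p+\binom{r+1}2\}$ columns. Moreover, $\kappa(n,r)\le(r-1)n+r$.*

**Proof.** The first assertion follows from Lemma 2.1 and repeated use of Lemma 2.2.

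The set $\mathcal U_{n,r}$ is invariant under positive diagonal scalings $X\mapsto DXD$, so $X\mapsto\operatorname{diag}X$ is a submersion on it. Its members with unit diagonal thus form a manifold of dimension $p=nr-\binom r2-n$. On this manifold there is a continuous factor with $p+\binom{r+1}2=(r-1)n+r$ columns. Scaling the rows extends it to $\mathcal U_{n,r}$. □

### 2.3 Rank two

**Proposition 2.1** *We have $\kappa(n,2)=n$, and $\kappa^*(n,r)\ge n-r+2$ for all $2\le r\le n$.*

**Proof.** The rows of a two-column factor of $X\in\mathcal U_{n,2}$ span a plane sector with angle in $(0,\pi/2)$. Rotate them so that this sector is bisected by $(1,1)$. The resulting positive factor $[u,v]$ is unique up to exchanging $u$ and $v$, and it is locally continuous by Lemma 2.1. The vector $y=u-v$ has entries of both signs. The columns

$$w_i=\sqrt{\frac{(y_+)_i}{e^\top y_+}}\;u+\sqrt{\frac{(y_-)_i}{e^\top y_-}}\;v,\qquad i=1,\dots,n,$$

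are invariant under the exchange, and they form a factor of $X$. So $\kappa(n,2)\le n$.

For the lower bound let $n_0=n-r+2$. Let $y$ range over the unit vectors in $e^\perp\subset\mathbb R^{n_0}$, with $y$ and $-y$ identified, and put $X_y=y_+y_+^\top+y_-y_-^\top$. Every column of a nonnegative factor $W$ of $X_y$ is a multiple of $y_+$ or of $y_-$, and both kinds occur. So $\mathcal F_k$ lies in the open set where $W^\top y\notin\mathbb Re$.

A continuous map with graph in this set would give an odd, nowhere vanishing map $S^{n_0-2}\to\mathbb R^k/\mathbb Re$. For $k=n_0-1$ this contradicts the Borsuk–Ulam theorem. Now apply Lemma 1.1 with $\rho=2$ and $|R|=n_0$. □

## 3 Generating hard families

### 3.1 Switching vertices off

Let $d=\rho-1$, and write $\hat x=(1,x)\in\mathbb R^\rho$ for $x\in\mathbb R^d$. A finitely supported probability measure on $\mathbb R^d$ is *isotropic* if the mean of $\hat x\hat x^\top$ is $I$. By a *regular simplex* we mean $\rho$ points $x_j$ for which the vectors $\hat x_j/\sqrt\rho$ are orthonormal.

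Let $P$ be a polytope contained in the ball $\|x\|^2\le d$, and let $Z$ be the finite set of its points with $\|x\|^2=d$. A **switching system** of rank $\rho$ consists of $P$, a set $\Omega\subseteq Z$, affine functions $f_1,\dots,f_h$, and disjoint sets $B_1,\dots,B_h\subseteq\Omega$ with nonempty union $B$. We require:

- **(S1)** Every isotropic measure on $Z$ gives positive mass to $\Omega$.
- **(S2)** Every point of $B$ belongs to a regular simplex whose other points lie in $Z\setminus\Omega$.
- **(S3)** Each $B_i$ is affinely independent, possibly empty. The function $f_i$ vanishes on $B_i$ and is positive on $B\setminus B_i$ and on $Z\setminus\Omega$. At every point of $\Omega\setminus B$, some $f_i$ is negative.

The *size* of the system is $h$ plus the number of inequalities used to describe $P$.

We need the lemma of Knaster, Kuratowski and Mazurkiewicz [7]. Let closed subsets $C_z$ of a simplex be indexed by its vertices. If every face is covered by the sets belonging to its own vertices, then all $C_z$ have a common point.

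**Lemma 3.1** *Take a switching system of rank $\rho$ and size at most $n$, and let $\rho\le r\le n$. Suppose that every isotropic measure on $Z$ whose support contains $B$ has more than $k$ atoms. Then $\mathcal U_{n,r}$ contains a $k$-hard family over a simplex with $|B|$ vertices. In particular, $\kappa^*(n,r)\ge|B|$.*

**Proof.** Let $\Lambda$ be the standard simplex in $\mathbb R^B$. For $z\in B_i$ choose an affine function $g_z$ that equals $1$ at $z$ and $0$ on the rest of $B_i$. Put

$$f_i^\lambda=f_i-\eta\sum_{z\in B_i}(\|\lambda\|_\infty-\lambda_z)\,g_z ,$$

with $\eta>0$ so small that all nonzero values of the $f_i$ on $Z$ keep their signs. By (S3), the points of $Z$ at which all $f_i^\lambda$ are nonnegative form the set

$$Z_\lambda=(Z\setminus\Omega)\cup\{z\in B:\lambda_z=\|\lambda\|_\infty\}. \tag{2}$$

Write $P=\{x:Y_0\hat x\ge0\}$. Append the coefficient vectors of the $f_i^\lambda$ as rows to $Y_0$, call the result $Y_\lambda$, and set $X_\lambda=Y_\lambda Y_\lambda^\top$. The polytope $P$ is full-dimensional by (S2). Hence $\{q:Y_0q\ge0\}$ is the pointed cone generated by $\{\hat x:x\in P\}$. In particular, some $\rho$ rows of $Y_0$ are linearly independent.

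By (2) and (S2), $Z_\lambda$ contains a regular simplex. The corresponding orthogonal matrix $Q$ gives a nonnegative factor $Y_\lambda Q$ of $X_\lambda$ with $\rho$ columns. In view of Lemma 1.1, with $|R|=\rho$, it remains to show that $(X_\lambda)$ is $k$-hard.

Let $(\lambda,W)\in\mathcal F_k$ and $Q=Y_\lambda^\dagger W$. Then $W=Y_\lambda Q$ and $QQ^\top=I$. The nonzero columns of $Q$ have the form $\sqrt{\pi_j}\,\hat x_j$, where $x_j\in P$ and $f_i^\lambda(x_j)\ge0$ for all $i$. The masses $\pi_j$ define an isotropic measure with at most $k$ atoms. Since $\sum_j\pi_j\|x_j\|^2=d$ and $\|x_j\|^2\le d$, this measure is supported on $Z_\lambda$.

We now detect its atoms by continuous functions. For $z\in B$ put

$$\varphi_z(q)=\max\{0,\hat z^\top q-\gamma\|q\|\},$$

where $\gamma<\sqrt\rho$ is so close to $\sqrt\rho$ that $\varphi_z(\hat x)=0$ for all $x\in Z\setminus\{z\}$. For arbitrary $(\lambda,W)$ define $\mu_z=\sum_j\varphi_z(Y_\lambda^\dagger w_j)$, where $w_j$ are the columns of $W$. If $\mu\ne0$, put $\nu=\mu/\sum_z\mu_z$. On $\mathcal F_k$ we have $\mu_z>0$ exactly when $z$ is an atom.

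Consider the open set $\mathcal O$ defined by the three conditions

$$\mu\ne0;\qquad \text{for each } z\in B,\ \ \lambda_z>0\ \text{ or }\ \nu_z<\tfrac1{|B|};\qquad \min_z\nu_z<\tfrac1{|B|}.$$

They hold on $\mathcal F_k$: the first by (S1) and (2), the second by (2), and the third by the assumption on $k$.

Suppose that $\mathcal O$ contains the graph of a continuous map $W$. Consider the closed sets $C_z=\{\lambda:\nu_z(\lambda,W(\lambda))\ge1/|B|\}$. Every $\lambda$ lies in some $C_z$, and the second condition then gives $\lambda_z>0$. So the sets $C_z$ have a common point, which contradicts the third condition.

For the last assertion take $k=|B|-1$. □

Each function $f_i$ can control up to $\rho-1$ points. We therefore need polytopes with many more vertices than facets, whose vertices lie in regular simplices and can be cut off in large groups.

### 3.2 Polytopes from characters

Let $\Gamma$ be an abelian group of order $\rho\ge5$ that is cyclic or has odd order. Its nonreal characters form $s=\lfloor(\rho-1)/2\rfloor\ge2$ conjugate pairs. Choose representatives $\chi_1,\dots,\chi_s$. They separate the elements of $\Gamma$.

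For odd $\rho$, identify $\mathbb R^d$ with $\mathbb C^s$ and put $\mathbb L=\mathbb Z^s$. For even $\rho$, identify $\mathbb R^d$ with $\mathbb R\times\mathbb C^s$ and put $\mathbb L=\mathbb Z_2\times\mathbb Z^s$. The extra coordinate has index $0$. In both cases $x'$ denotes the component of $x$ in $\mathbb C^s$.

For $g\in\Gamma$, $t\in\mathbb L$ and a small $\delta>0$, define $x(g,t)$ by

$$x(g,t)_a=\sqrt2\,\chi_a(g)\exp(\mathrm i\delta t_a)\quad(1\le a\le s),\qquad x(g,t)_0=(-1)^{g+t_0}\quad(\rho\text{ even}).$$

Orthogonality of characters gives

$$1+\langle x(g,t),x(\tilde g,t)\rangle=\sum_\chi\chi(g-\tilde g)=\begin{cases}\rho,&g=\tilde g,\\0,&g\ne\tilde g.\end{cases} \tag{3}$$

Thus $\{x(g,t):g\in\Gamma\}$ is a regular simplex for each $t$. Choose finite nonempty sets $T_1,\dots,T_s\subset\mathbb Z$. Let $T\subset\mathbb L$ be their product, with the additional factor $\mathbb Z_2$ if $\rho$ is even.

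**Lemma 3.2** *For all small $\delta>0$ there is a polytope $P$ in the ball $\|x\|^2\le d$ with $Z=\{x(g,t):g\in\Gamma,\ t\in T\}$. With $\Omega=\{x(0,t):t\in T\}$, condition (S1) holds, and (S2) holds for every $B\subseteq\Omega$. The polytope is described by*

$$\sum_{a=1}^s|\chi_a(\Gamma)|\,|T_a|+c_\rho$$

*inequalities, where $c_\rho$ depends only on $\rho$ and equals $\rho$ if $\rho$ is odd.*

**Proof.** For $a\ge1$ take the polygon with vertices $\sqrt2\,\zeta\exp(\mathrm i\delta t_a)$, where $\zeta\in\chi_a(\Gamma)$ and $t_a\in T_a$. Form the product of these polygons, and of $[-1,1]$ if $\rho$ is even. It lies in the ball and meets the sphere exactly in its vertices.

As $\delta\to0$, the components $x'$ of these vertices tend to the points of $\sqrt2\prod_a\chi_a(\Gamma)$, which all have the same norm. Among these limit points, only the $x(g,0)'$ lie in $\Sigma=\operatorname{conv}\{x(g,0)':g\in\Gamma\}$. The origin is interior to $\Sigma$. So, for a small $\eta>0$, the points $x(g,0)'$ are interior to $(1+\eta)\Sigma$ and the other limit points lie outside it. Adding the constraint $x'\in(1+\eta)\Sigma$ gives the required $P$ for small $\delta$. If $\rho$ is odd, $\Sigma$ is a simplex and has $\rho$ facets.

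Condition (S2) follows from (3). For (S1) let $\ell(x)=1+\langle x',x(0,0)'\rangle$. By (3), $|\ell(x(g,0))|\le1$ for $g\ne0$. Hence $\ell^2<4$ on $Z\setminus\Omega$ for small $\delta$. But $\ell^2$ has mean $1+2s\ge5$ under every isotropic measure. □

From now on we identify $\Omega$ with $T$. Two points of $\mathbb L$ are *neighbours* if they differ in just one coordinate, and there by $\pm1$. Each point has $d$ neighbours.

For an integer $j$ define the following affine functions, which are nonnegative on $Z$:

$$u_{a,j}(x)=\frac{\sqrt2-\operatorname{Re}\big(x_a\exp(-\mathrm i\delta j)\big)}{\sqrt2\,(1-\cos\delta)}\quad(a\ge1),\qquad u_{0,j}(x)=\frac{1-(-1)^jx_0}2 .$$

Only finitely many $j$ will be used. Let $a\ge1$. If $\chi_a(g)=1$ and $|t_a-j|\le1$, then $u_{a,j}(x(g,t))=|t_a-j|$. In all other cases this value exceeds $3$ for small $\delta$, since it tends to $(t_a-j)^2\ge4$ or to infinity.

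For $c\in\mathbb L$ put $f_c=\sum_au_{a,c_a}-1$, the sum running over all coordinates. For any finite collection of points $c$ and small $\delta$ we obtain:

- **(F1)** On $Z$, the function $f_c$ equals $-1$ at $c$ (if $c\in T$), vanishes at the neighbours of $c$ in $T$, and is positive everywhere else.
- **(F2)** The neighbours of $c$ give affinely independent points of $\mathbb R^d$.

For (F2), note that three distinct points of a circle are affinely independent. So the differences $x(0,t)-x(0,c)$, taken over the neighbours $t$ of $c$, are linearly independent.

### 3.3 Fixed rank – a perfect code

To use all $d$ neighbours, we tile $\mathbb L$ by crosses. For odd $\rho$ the tiling below is the perfect Lee code of Golomb and Welch [5].

**Proposition 3.1** *Fix $\rho\ge5$ and put $s=\lfloor(\rho-1)/2\rfloor$. For large $n$ there is a switching system of rank $\rho$ and size at most $n$ with $|B|\ge(\rho-1)n-O(n^{1-1/s})$. The implied constant depends on $\rho$.*

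**Proof.** Take $\Gamma=\mathbb Z_\rho$ and $T_a=\{1,\dots,L\}$, where $\rho$ divides $L$. Define $\psi:\mathbb L\to\mathbb Z_\rho$ by $\psi(t)=\sum_{a=1}^sa\,t_a$, with the additional term $(\rho/2)t_0$ for even $\rho$. Call the elements of $\ker\psi$ codewords.

The $d$ steps to a neighbour change $\psi$ by each nonzero residue exactly once. So no two codewords are neighbours, and every other point has exactly one neighbouring codeword.

Use the functions $f_c$ for all codewords $c$ that lie in $T$ or have a neighbour in $T$. Let $B_c$ be the set of neighbours of $c$ in $T$. Then $T\setminus B$ is the set of codewords in $T$, and (F1) and (F2) give (S3).

Varying $t_1$ shows that $T$ contains exactly $|T|/\rho$ codewords. Thus $|B|=(\rho-1)|T|/\rho$. We have used $O(L^{s-1})$ codewords outside $T$, and $P$ needs $O(L)$ inequalities. Since $s\ge2$, the size is at most $|T|/\rho+CL^{s-1}$ for a constant $C$. Choose the largest admissible $L$ for which this bound is at most $n$. As $|T|$ equals $L^s$ or $2L^s$, we get $|T|/\rho=n-O(n^{1-1/s})$. □

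### 3.4 Growing rank – groups of small exponent

The preceding grid is exponentially large in $\rho$. For large rank we use only two long coordinates.

**Proposition 3.2** *Let $\Gamma$ be an abelian group of odd order $\rho$ and exponent $b$, generated by $m$ elements, with $\rho\ge2m+7$. For every integer $L\ge1$ there is a switching system of rank $\rho$ with*

$$|B|=(\rho-2m-5)L^2\qquad\text{and size at most}\qquad L^2+2bL+\left(\tfrac32b+1\right)\rho .$$

**Proof.** Choose a set $A$ of $m$ indices whose characters generate the dual group. Number the characters so that $1,2\notin A$, and let $F$ be the set of the remaining $s-m-2$ indices. Put

$$T_1=T_2=\{1,\dots,L\},\qquad T_a=\{0\}\ \ (a\in A),\qquad T_a=\{-1,0,1\}\ \ (a\in F).$$

The *weight* of $t\in T$ is the number of $a\in F$ with $t_a\ne0$.

Use $f_c$ for each of the $L^2$ points $c$ of weight zero, and let $B_c$ consist of its $2|F|=\rho-2m-5$ neighbours of weight one. Then $B$ is the set of all points of weight one. Add one more function, with an empty associated set:

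$$f_*=\tfrac32-\sum_{a\in F}u_{a,0}+C\sum_{a\in A}u_{a,0}.$$

On $\Omega$ it equals $3/2$ minus the weight. On $Z\setminus\Omega$ the last sum is positive, so $f_*>0$ there if $C$ is large.

A point of $B\setminus B_c$ differs from $c$ in at least two coordinates, so $f_c$ is positive there. Each point $c$ of weight zero has $f_c<0$, and each point of weight at least two has $f_*<0$. Together with (F1) and (F2), this proves (S3).

By Lemma 3.2, the size is at most $L^2+1+2bL+3b(s-2)+\rho$, which is below the stated bound. □

## 4 The number of columns

### 4.1 Global factors

**Theorem 4.1** *Let $2\le r\le n$. Then $\kappa^*(n,r)\le\kappa(n,r)\le(r-1)n+r$, and $\kappa^*(n,2)=\kappa(n,2)=n$. Moreover:*

*(a) For fixed $r\ge5$ we have $\kappa^*(n,r)\ge(r-1)n-O(n^{1-1/s})$, where $s=\lfloor(r-1)/2\rfloor$.*

*(b) For each $\varepsilon\in(0,1)$ there is $K$ such that $\kappa^*(n,r)\ge(1-\varepsilon)(r-1)n$ whenever $r\ge5$ and $n\ge Kr$.*

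*(c) There is an absolute constant $c>0$ such that $\kappa^*(n,r)\ge c\,rn$.*

*(d) For all large $n$ we have $\kappa^*(n,n)\ge n^2/30$.*

**Proof.** The opening assertions follow from Theorem 2.1 and Proposition 2.1. Part (a) follows from Proposition 3.1 and Lemma 3.1.

(b) Fix an integer $H\ge4/\varepsilon$. For $r\ge H$ choose $j\ge0$ with $H\le r/3^j<3H$, and let $l$ be the largest odd integer not exceeding $r/3^j$. The group $\Gamma=\mathbb Z_3^j\times\mathbb Z_l$ has

$$(1-2/H)r\le\rho\le r,\qquad b\le9H,\qquad m=j+1\le1+\log_3r .$$

For large $r$, apply Proposition 3.2 with $L=\lfloor\sqrt{(1-1/H)n}\rfloor$. The size is at most

$$(1-1/H)n+18H\sqrt n+15Hr .$$

Hence there are $r_0$ and $K$, depending only on $H$, such that for $r\ge r_0$ and $n\ge Kr$ the size is at most $n$ and $|B|\ge(1-4/H)rn$. The finitely many ranks $5\le r<r_0$ are covered by Proposition 3.1 after increasing $K$. Lemma 3.1 completes the argument.

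(c) Take $K\ge1$ from (b) with $\varepsilon=1/2$, and put $r_1=\min\{r,\lfloor n/K\rfloor\}$. Suppose first that $r_1\ge5$. Then $r_1\ge r/(2K)$. The proof of (b) provides a switching system of rank at most $r_1$ and size at most $n$ with $|B|\ge(r_1-1)n/2$. Lemma 3.1 applies to the given $r$ and proves the claim.

If $r_1\le4$, then $r\le4$ or $n<5K$. In both cases $r$ is bounded, and Proposition 2.1 suffices.

(d) Take $\Gamma=\mathbb Z_3^m$ with $n/22\le\rho=3^m<3n/22$, and put $L=\lfloor\sqrt{n-11\rho/2}\rfloor-3$. Proposition 3.2 gives a system of size at most $n$ with

$$|B|=(1-o(1))\,\rho\left(n-\tfrac{11}2\rho\right)\ge\left(\tfrac3{88}-o(1)\right)n^2 .$$

Since $3/88>1/30$, Lemma 3.1 with $r=n$ proves the claim. □

### 4.2 Paths

The families above have many parameters. Following a single path is much cheaper, and here the answer is exact.

**Proposition 4.1** *Every path in $\mathcal U_{n,r}$ has a continuous factor with $2r$ columns. If $r\ge3$ and $n$ is sufficiently large in terms of $r$, some path in $\mathcal U_{n,r}$ is $(2r-1)$-hard.*

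**Proof.** For the first assertion extend the path to $\mathbb R$ and apply Lemma 2.1.

For the second, take a regular simplex $x_1,\dots,x_r$ in $\mathbb R^d$, $d=r-1$, and let $P=\operatorname{conv}\{\pm x_j\}$. Consider an isotropic measure with masses $\alpha_j$ at $x_j$ and $\beta_j$ at $-x_j$.

The matrices $x_jx_j^\top$ are linearly independent, since their Gram matrix is $(d^2-1)I+J$. So the second moments force $\alpha_j+\beta_j=1/r$. The first moments force $\alpha_j-\beta_j$ to be independent of $j$. Hence all $\alpha_j$ are equal, and so are all $\beta_j$.

It follows that $\Omega=B=\{x_1,-x_1\}$, with the functions $d\mp\langle x,x_1\rangle$ and the sets $\{\pm x_1\}$, defines a switching system. An isotropic measure whose support contains $B$ has $2r$ atoms. Apply Lemma 3.1 with $k=2r-1$. □

### 4.3 Limits of continuous descent methods

Section 2.6 of [3] raises the question of how large a starting factor must be to allow convergence to every target. Our bounds restrict one natural class of methods, even for targets of small cp-rank.

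**Corollary 4.1** *Let $k<\kappa^*(n,r)$. There are a compact set $\mathcal K\subset\mathcal U_{n,r}$ and $\varepsilon>0$ with the following property. Let $W^{(j)}:\mathcal K\to\mathbb R_+^{n\times k}$, $j\ge0$, be continuous maps such that $\|W^{(j)}(X)W^{(j)}(X)^\top-X\|$ is nonincreasing in $j$ for each $X$. Then, for some $X\in\mathcal K$, this residual is at least $\varepsilon$ for all $j$.*

**Proof.** Let $\mathcal K$ be the image of a $k$-hard family. By (1), the sets on which the $j$th residual is at least $\varepsilon$ are nonempty. They are compact and nested, so they have a common point. □

An example is projected gradient descent on $\|WW^\top-X\|^2$, with a common starting point and a sufficiently small constant step. For large $n$ and fewer than $n^2/30$ columns, every starting point fails for some target in $\mathcal U_{n,n}$.

We do not estimate $\varepsilon$, and the bad targets may form a null set. The corollary does not apply directly to Algorithm 2.1 of [3], which has a different objective and discontinuous parameter updates.

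## 5 Summary and conclusions

On $\mathcal U_{n,r}$, the number of columns of a continuous nonnegative factor depends on how much of the set it must cover. Locally $r$ columns suffice. Along paths $2r$ suffice, and this is sharp for $r\ge3$ and large $n$. Globally the number has order $rn$ for all $2\le r\le n$. It equals $n$ for $r=2$, and for $r\ge5$ it is asymptotic to $(r-1)n$ as $n/r\to\infty$.

Two constants remain undetermined. For $r=3,4$ we know only that $n-r+2\le\kappa(n,r)\le(r-1)n+r$, because our construction needs two polygon factors. When $r$ is proportional to $n$, we have determined the order of growth but not the leading coefficient.
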